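# Empirical processes under low entropy survey designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional central limit theorems for the Horvitz–Thompson empirical process are known to pass from rejective sampling to designs of almost maximal entropy. We ask how much entropy is really needed for a design to reproduce the law of the rejective process uniformly over all populations of size $N$. We assume that the inclusion probabilities are bounded away from 0 and 1, and that the indexing class is uniformly bounded with a finite uniform entropy integral. A design with $M$ possible samples can then succeed only if $\sqrt N\rho(M)\to0$, where $\rho$ is the Rademacher complexity of the dual class. For classes with polynomial covering numbers in supremum norm, this condition also suffices for such a design to exist, with fixed size and exact inclusion probabilities. We further obtain the best possible condition in terms of uniform covering numbers. The critical number of samples is $N$ for distribution functions, $N\log N$ for Lipschitz images and $N\log^2N$ for $1/2$-Hölder curves. In these cases the necessary entropy is asymptotic to $\log N$, whereas that of rejective sampling is of order $N$.

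**Keywords:** empirical processes; survey sampling; rejective scheme; entropy; Rademacher complexity; derandomization

## 1 Introduction

Two entropies appear in the limit theory of survey data. The metric entropy of the class $\mathcal F$ indexing the empirical process has to be small, while the Shannon entropy of the design is usually required to be large. Following Hájek (1964) and Berger (1998), Bertail, Chautru and Clémençon (2017) proved a functional central limit theorem (FCLT) for rejective sampling, the fixed size design of maximum entropy. They extended it to designs close to the rejective one in total variation or in Kullback–Leibler divergence. The lemma behind this extension is valid for every population, but in their setting it applies only to designs with exponentially many possible samples. At the other extreme, systematic sampling achieves any inclusion probabilities with at most $N$ samples (Madow, 1949), and can be far from Gaussian. Our aim is to locate the transition, and to describe how the entropy required of the design depends on that of the class.

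Later FCLTs include those of Boistard et al. (2017), Pasquazzi (2019) and Han and Wellner (2021), the last corrected by Han (2026). They give conditions on the design, some of which go beyond high entropy, for a population drawn from a superpopulation model. They do not ask how few samples a design may have. Chen (2026) exhibited designs with exactly $N$ samples, built from projective planes, under which a suitable total has a non-Gaussian limit although the inclusion probabilities of the first two orders are those of simple random sampling.

The closest results concern a single linear statistic and come from other fields. All one-dimensional projections of $M$ independent Gaussian points in $\mathbb R^N$ look Gaussian when $M/N\to\infty$, and this fails when $M$ is proportional to $N$ (Bickel et al., 2018). Similarly, it is standard in the theory of pseudorandom generators that a short random list can imitate the uniform law on the cube against all half-spaces (see Meka and Zuckerman, 2013). We know of no threshold of this kind for a process, nor of a lower bound covering all survey designs.

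Our main result is such a threshold. Throughout, inclusion probabilities are bounded away from 0 and 1, and $\mathcal F$ is uniformly bounded and satisfies the uniform entropy condition. We call a sequence of designs *faithful* if it reproduces the law of the rejective process uniformly over all populations. Faithfulness with $M$ samples forces $\sqrt N\rho(M)\to0$, where $\rho$ is the Rademacher complexity obtained by exchanging the roles of functions and observations. The converse holds when $\mathcal F$ has polynomial covering numbers in supremum norm, but not in general. For classes known only through a bound on their uniform covering numbers, we give a second necessary and sufficient condition, in the form of an integral.

Section 2 fixes the framework. Faithful designs and the construction we use are introduced in Section 3. The results are stated in Section 4 and discussed in Section 5. Proofs are gathered in the Appendix.

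## 2 Background and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\#$ for cardinality, and $a_N\gg b_N$ when $a_N/b_N\to\infty$. The $\sigma_j$ are independent uniform signs. Positive constants $c,C$ may change from line to line, and depend only on $\mathcal F$ and on the number $\pi_\star$ below.

### 2.1 Survey designs

A *sample* is a subset $s$ of $\mathcal U_N=\{1,\dots,N\}$, with indicator vector $\mathbf 1_s\in\{0,1\}^N$. A *design* is a probability measure $R$ on samples, and its entropy is $H(R)=-\sum_sR(s)\log R(s)$. Target inclusion probabilities $\boldsymbol\pi=(\pi_1,\dots,\pi_N)$ are given for each $N$.

**Assumption 2.1** The sum $n=\sum_i\pi_i$ is an integer, and $\pi_\star\le\pi_i\le1-\pi_\star$ for some $\pi_\star>0$ that depends on neither $i$ nor $N$.

Let $R_N$ be the rejective design with inclusion probabilities $\boldsymbol\pi$, that is, a suitable Poisson design conditioned on having size $n$. We use two of its properties.

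First, its indicators are negatively associated (Joag-Dev and Proschan, 1983). Separating the positive and negative coordinates of $u\in\mathbb R^N$ by the Cauchy–Schwarz inequality, and applying Hoeffding's lemma, we get
$$\mathbb E_{R_N}\exp\langle u,\mathbf 1_S-\boldsymbol\pi\rangle\le\exp(|u|^2/4).\tag{1}$$
The choice $u=2(\mathbf 1_s-\boldsymbol\pi)$ shows that $R_N(s)\le e^{-\pi_\star^2N}$ for all $s$. Hence $H(R_N)\ge\pi_\star^2N$.

Second, its joint inclusion probabilities satisfy $\pi_i\pi_j-\pi_{ij}\sim\pi_i(1-\pi_i)\pi_j(1-\pi_j)/\sum_k\pi_k(1-\pi_k)$, uniformly in $i\ne j$ (Hájek, 1964, Theorem 5.2). Thus, for large $N$ and whenever $\sum_iu_i=0$,
$$\operatorname{Var}_{R_N}\langle u,\mathbf 1_S\rangle=\sum_{i<j}(\pi_i\pi_j-\pi_{ij})(u_i-u_j)^2\ge c|u|^2.\tag{2}$$

### 2.2 Classes of functions

Let $\mathcal F$ be a class of real functions on a set $\mathcal X$. Its uniform covering number $\mathcal N(\varepsilon)$ is the supremum, over finitely supported probability measures $Q$, of the least number of closed $L_2(Q)$-balls of radius $\varepsilon$, centered in $\mathcal F$, that cover $\mathcal F$. The covering number in supremum norm is $\mathcal N_\infty(\varepsilon)\ge\mathcal N(\varepsilon)$.

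**Assumption 2.2** The functions of $\mathcal F$ take values in $[-1,1]$, at least one of them is not constant, and $\psi(\delta):=\int_0^\delta\sqrt{\log(2\mathcal N(\varepsilon))}\,d\varepsilon$ is finite.

Each point $z\in\mathcal X$ defines a function $f\mapsto f(z)$ on $\mathcal F$. These functions form the *dual class*, whose worst-case Rademacher complexity is
$$\rho(M):=\sup_{f_1,\dots,f_M\in\mathcal F}\ \mathbb E\sup_{z\in\mathcal X}\frac1M\sum_{j=1}^M\sigma_jf_j(z).$$
Under Assumption 2.2 one always has $\rho(M)\ge c/\sqrt M$ (Lemma A.1).

**Example 2.1 –** *Distribution functions.* Here $\mathcal X=\mathbb R^d$ and $\mathcal F$ consists of the indicators of the orthants $(-\infty,t]$, $t\in\mathbb R^d$.

**Example 2.2 –** *Curves and images.* For $0<\beta\le1$, let $\mathcal X$ be the set of functions $z:[0,1]^d\to[-1,1]$ such that $|z(t)-z(t')|\le|t-t'|^\beta$. Let $\mathcal F$ consist of the evaluations $z\mapsto z(t)$. This corresponds to estimating a mean curve or image in supremum norm, as in Cardot et al. (2014). Here $\mathcal N_\infty(\varepsilon)\le C\varepsilon^{-d/\beta}$ on $(0,1]$.

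## 3 Empirical process under designs with few samples

### 3.1 Faithful designs

A *population* is a vector $\mathbf x=(x_1,\dots,x_N)\in\mathcal X^N$. Set $\xi_i(s)=\mathbb I\{i\in s\}/\pi_i-1$. The Horvitz–Thompson empirical process is the element of $\ell^\infty(\mathcal F)$ given by
$$\mathbb G_{\mathbf x}(s)f=\frac1{\sqrt N}\sum_{i=1}^N\xi_i(s)f(x_i).$$
Only the sample is random, so no measurability issue arises. Put $\|f\|_{\mathbf x}^2=N^{-1}\sum_if(x_i)^2$ and
$$\omega_{\mathbf x}(\delta)=\sup\{|\mathbb G_{\mathbf x}f-\mathbb G_{\mathbf x}g|:\ f,g\in\mathcal F,\ \|f-g\|_{\mathbf x}\le\delta\}.$$
By (1) and subgaussian chaining (van der Vaart and Wellner, 1996, Section 2.2), we have for all $N$ and $\mathbf x$
$$R_N(\|\mathbb G_{\mathbf x}\|_{\mathcal F}\ge t)\le Ce^{-ct^2},\qquad\mathbb E_{R_N}\,\omega_{\mathbf x}(\delta)\le C\psi(\delta).\tag{3}$$

For a design $\widetilde R_N$, consider the worst-case bounded Lipschitz distance
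$$\Delta_N(\widetilde R_N)=\sup_{\mathbf x\in\mathcal X^N}\sup_b\left|\mathbb E_{\widetilde R_N}b(\mathbb G_{\mathbf x})-\mathbb E_{R_N}b(\mathbb G_{\mathbf x})\right|,$$
where $b$ ranges over the 1-Lipschitz functions from $\ell^\infty(\mathcal F)$ to $[-1,1]$.

**Definition 3.1** A sequence $(\widetilde R_N)$ is *faithful* for $\mathcal F$ if $\Delta_N(\widetilde R_N)\to0$. A sequence of positive integers $(M_N)$ is *sufficient* for $\mathcal F$ if there is a faithful sequence of designs that, for large $N$, have fixed size $n$, inclusion probabilities exactly $\boldsymbol\pi$, and at most $M_N$ samples of positive probability.

A faithful sequence inherits the rejective FCLT along every sequence of populations for which the latter holds. The approximation lemma of Bertail et al. (2017) gives $\Delta_N(\widetilde R_N)\le\|\widetilde R_N-R_N\|_1$, so high entropy designs are faithful. That bound is of no help when $\log M_N=o(N)$, since the two designs are then asymptotically singular.

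### 3.2 Calibrated lists

All our positive results use the following construction.

1. Draw $S_1,\dots,S_M$ independently from $R_N$, once and for all.
2. Find $a_1,\dots,a_M$ with $|a_j|\le(N/M)^{1/4}$ and $\sum_j(1+a_j)(\mathbf 1_{S_j}-\boldsymbol\pi)=0$. This is a linear program.
3. Let $R_N^{\rm list}$ select $S_j$ with probability proportional to $1+a_j$.

The list is then regarded as fixed, and the population in the definition of $\Delta_N$ may depend on it.

**Lemma 3.1 – Calibration.** *Under Assumption 2.1, if $M\gg N$, step 2 is feasible with probability tending to one. The resulting design has fixed size $n$ and inclusion probabilities $\boldsymbol\pi$.*

## 4 Asymptotic results

### 4.1 The role of the dual class

We begin with a lower bound. It places no restriction on the size or on the actual inclusion probabilities of the design.

**Theorem 4.1 – Lower bound for arbitrary designs.** *Suppose that Assumptions 2.1 and 2.2 hold and that $(\widetilde R_N)$ is faithful. For any collections $\mathcal S_N$ of at most $M_N$ samples,*
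$$\min\left\{\widetilde R_N(\mathcal S_N),\ \sqrt N\rho(M_N)\right\}\longrightarrow0.$$
*In particular, every sufficient sequence satisfies $\sqrt N\rho(M_N)\to0$, and hence $M_N\gg N$. Moreover, $H(\widetilde R_N)\ge(1-o(1))\log M_N$ whenever $\liminf\sqrt N\rho(M_N)>0$.*

**Theorem 4.2 – Exact threshold.** *Suppose that Assumptions 2.1 and 2.2 hold, and that $\mathcal N_\infty(\varepsilon)\le(A/\varepsilon)^v$ on $(0,1]$ for some constants $A$ and $v$. Then $(M_N)$ is sufficient for $\mathcal F$ if and only if*
$$\sqrt N\,\rho(M_N)\longrightarrow0.$$

The supremum norm assumption excludes Example 2.1, for which the same conclusion holds by a separate argument.

**Theorem 4.3 – Distribution functions.** *Under Assumption 2.1, and in any fixed dimension $d$, $(M_N)$ is sufficient for the class of Example 2.1 if and only if $M_N\gg N$.*

One cannot, however, replace $\mathcal N_\infty$ by $\mathcal N$ in Theorem 4.2.

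**Proposition 4.1 – A counterexample.** *Under Assumption 2.1, for every $a>1$ there is a Vapnik–Chervonenkis (VC) class of sets with $\rho(M)\le C/\sqrt M$ for which $M_N=\lfloor N^a\rfloor$ is not sufficient.*

### 4.2 Design entropy versus metric entropy

The next result gives the exact requirement when only a bound on the uniform covering numbers is known.

**Theorem 4.4 – Integral test.** *Suppose that Assumption 2.1 holds. Let $\varphi:(0,1]\to[1,\infty)$ be nonincreasing, with $\int_0^1\sqrt{\log\varphi(\varepsilon)}\,d\varepsilon<\infty$. If*
$$\sqrt N\int_0^1\min\left\{1,\sqrt{\varphi(\varepsilon)/M_N}\right\}d\varepsilon\longrightarrow0,\tag{4}$$
*then $(M_N)$ is sufficient for every class satisfying Assumption 2.2 and $\mathcal N\le\varphi$. Conversely, there is one such class, depending only on $\varphi$, for which every sufficient sequence satisfies (4).*

Evaluating the integral gives the following conditions.

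| $\varphi(\varepsilon)$ | Condition (4) |
|---|---|
| $(A/\varepsilon)^v$, $v<2$ | $M_N\gg N$ |
| $(A/\varepsilon)^2$ | $M_N\gg N\log^2N$ |
| $(A/\varepsilon)^v$, $v>2$ | $M_N\gg N^{v/2}$ |
| $\exp(\varepsilon^{-\alpha})$, $0<\alpha<2$ | $\log M_N\gg N^{\alpha/2}$ |

**Remark 4.1** Condition (4) reduces to $M_N\gg N$ whenever $\int_0^1\sqrt{\varphi(\varepsilon)}\,d\varepsilon<\infty$. This integral, without a logarithm, is the one that governs processes with only square integrable increments (Pisier, 1983).

**Corollary 4.1 – High entropy is never needed.** *Under Assumptions 2.1 and 2.2, some sequence with $\log M_N=o(N)$ is sufficient. The corresponding faithful designs satisfy $H(\widetilde R_N)/H(R_N)\to0$.*

### 4.3 Application to curves and images

**Corollary 4.2 – Hölder populations.** *Under Assumption 2.1, $(M_N)$ is sufficient for the class of Example 2.2 if and only if*
$$M_N\gg\begin{cases}N&\text{when } d<2\beta,\\ N\log N&\text{when } (d,\beta)=(2,1),\\ N\log^2N&\text{when } (d,\beta)=(1,1/2),\\ N^{d/(2\beta)}&\text{when } d>2\beta.\end{cases}$$
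*Every faithful sequence has entropy at least $(\max\{1,d/(2\beta)\}+o(1))\log N$, and this value is attained.*

The two middle cases share the bound $\mathcal N_\infty(\varepsilon)\le C\varepsilon^{-2}$, yet their thresholds differ. The integral test cannot tell them apart, whereas Theorem 4.2 does. The value $N\log N$ comes from the optimal matching theorem of Ajtai, Komlós and Tusnády (1984).

## 5 Discussion

In the examples above, drawing one sample from a fixed list of polynomial length gives asymptotically the same sampling law as rejective sampling, whatever the population. The list can be published before the draw. Its necessary length depends on the regularity of the observed objects: a list with $N\ll M\ll N^2$ is adequate for all distribution functions in a given dimension, while no design with that many samples is adequate for $1/4$-Hölder curves.

The lower bounds rely on uniformity over populations, and we do not claim them under an iid superpopulation model. We have not treated vanishing sampling fractions or unbounded classes. Finally, Theorems 4.1 and 4.4 bracket the threshold of any class satisfying Assumption 2.2, but need not identify it. Proposition 4.1 shows that a fully general criterion would have to involve more than $\rho$.

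## Appendix: Technical details

We write $M=M_N$ in asymptotic arguments, and set $w(m)=m\rho(m)$ with $w(0)=0$. Two standard facts are used repeatedly. An $\ell$-Lipschitz function of a standard Gaussian vector is subgaussian around its mean with variance proxy $\ell^2$. The expected maximum of $q$ centered variables with this proxy is at most $\ell\sqrt{2\log q}$.

**Lemma A.1** *The function $w$ is nondecreasing, and*
$$w(m)\le3\sqrt{m/M}\,w(M)\qquad(m\le M).\tag{5}$$
*In particular $w(M)\ge c\sqrt M$. If $\gamma_1,\dots,\gamma_M$ are independent standard Gaussian variables and $f_j\in\mathcal F$, then $\mathbb E\sup_z\sum_j\gamma_jf_j(z)\le Cw(M)$.*

*Proof.* Monotonicity follows from Jensen's inequality. Repeat each of $m$ functions $k$ times. A sum of $k$ signs is symmetric with mean absolute value at least $\sqrt{k/3}$, so Jensen's inequality gives $w(km)\ge\sqrt{k/3}\,w(m)$. Taking $k=\lfloor M/m\rfloor\ge M/(2m)$ yields (5). Also $w(1)>0$, since some function is not constant.

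Finally, write $\gamma_j=\sigma_j\int_0^\infty\mathbb I\{|\gamma_j|>t\}\,dt$. The Gaussian average is at most
$$\int_0^\infty\mathbb E\,w(\#\{j:|\gamma_j|>t\})\,dt\le3w(M)\int_0^\infty\mathbb P(|\gamma_1|>t)^{1/2}dt.\qquad\square$$

### A.1 Proof of Theorem 4.1

Faithfulness only provides bounds in probability, so we first convert these into second moment bounds. For $L\ge1$, call a design $\nu$ *$L$-bounded* if
$$\nu\big(|\langle\xi,y\rangle|>L\sqrt N\big)\le1/8\quad\text{for all }y\in[-1,1]^N.$$
The next lemma is a finite-dimensional form of the factorization theorems of Nikishin (1970) and Maurey (1974). A proof is included for completeness.

**Lemma A.2** *If $\nu$ is $L$-bounded, there are a design $\nu'\le2\nu$ and a probability vector $\lambda$ such that, with $C_0$ an absolute constant,*
$$\mathbb E_{\nu'}\langle\xi,u\rangle^2\le C_0L^2N\sum_i\lambda_iu_i^2\qquad(u\in\mathbb R^N).\tag{6}$$

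*Proof.* Put $V=\xi/(L\sqrt N)$. Call a collection $B$ of samples *heavy* if $\nu(B)>0$ and some $y\in[-1,1]^N$ satisfies $|\langle V,y\rangle|>1/\nu(B)$ on $B$. Take a maximal disjoint family of heavy collections $B_k$, with corresponding vectors $y_k$.

The vector $Z=\sum_k\sigma_k\nu(B_k)y_k$ lies in $[-1,1]^N$. At each sample of $\bigcup B_k$, we have $|\langle V,Z\rangle|>1$ with probability at least $1/2$ over the signs. Hence $\nu(\bigcup B_k)\le1/4$. By maximality, the complement $E$ of this union satisfies
$$\nu(E\cap\{|\langle V,y\rangle|>t\})\le1/t\qquad(t>0,\ y\in[-1,1]^N).\tag{7}$$

Let $\mathcal A$ be the set of positive semidefinite matrices with diagonal entries at most 1, and put
$$\Theta(t)=\sup_{A\in\mathcal A}\nu(E\cap\{V^\top AV>t^2\}).$$
Given $A\in\mathcal A$, let $Y$ be a centered Gaussian vector with covariance $A$. Write $Y=Y'+Y''$, where $Y_i'=Y_i\mathbb I\{|Y_i|\le t_0\}$. The absolute constant $t_0$ is chosen so large that $A''=1600\,\mathbb EY''Y''^\top$ always belongs to $\mathcal A$.

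At a sample where $V^\top AV>t^2$ and $V^\top A''V\le4t^2$, we have
$$\mathbb P(|\langle V,Y\rangle|>t/2)\ge0.6,\qquad\mathbb P(|\langle V,Y''\rangle|>t/4)\le0.04.$$
Therefore $\mathbb P(|\langle V,Y'\rangle|>t/4)\ge1/2$ at such a sample. Applying (7) to $Y'/t_0$ and using Fubini's theorem gives $\Theta(t)\le8t_0/t+\Theta(2t)$. As $\Theta$ vanishes for large $t$, it follows that $\Theta(t)\le16t_0/t$.

Take $t=64t_0$. For each $A\in\mathcal A$, the event $\{V^\top AV\le t^2\}$ has $\nu$-probability at least $1/2$. Conditioning on it gives a design $\nu'\le2\nu$ with $\mathbb E_{\nu'}V^\top AV\le t^2$. By the minimax theorem, a single $\nu'\le2\nu$ works for all $A$.

Set $\Sigma=\mathbb E_{\nu'}VV^\top$. Every positive semidefinite matrix $B$ of trace 1 then satisfies
$$\operatorname{tr}(\Sigma B)\le t^2\max_iB_{ii}=t^2\max_\lambda\sum_i\lambda_iB_{ii}.$$
A second application of the minimax theorem gives $\lambda$ with $\Sigma\preceq t^2\operatorname{diag}(\lambda)$. $\square$

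The following proposition constructs an unfavorable population for any design with few samples.

**Proposition A.1** *There are constants $c_1\in(0,1)$ and $C_1$ with the following property. Let $\nu$ be $L$-bounded and supported by at most $M$ samples, with $N\ge C_1L^2$. Put $r=\sqrt N\rho(M)$.*

*(a) If $r\ge C_1L$, some population satisfies $\nu(\|\mathbb G_{\mathbf x}\|_{\mathcal F}\ge c_1r)\ge c_1$.*

*(b) If $0<\delta\le1$ and $r\ge C_1\big(L\delta+\sqrt{N\mathcal N(\delta)/M}\big)$, some population satisfies $\nu(\omega_{\mathbf x}(3\delta)\ge c_1r)\ge c_1$.*

*Proof.* Set
$$\alpha=(\pi_\star^2/384)^2,\qquad K=\lceil4/\alpha^2\rceil,\qquad m=KM,\qquad a=\sqrt N\rho(m).$$
By (5), $a\ge r/(3\sqrt K)$. The constant $C_1$ will be taken large in terms of $\pi_\star$.

Take $\nu'$ and $\lambda$ from Lemma A.2. Let $p_i=\nu'(i\in S)$ and $\bar\xi_i=\mathbb E_{\nu'}\xi_i=(p_i-\pi_i)/\pi_i$. Applying (6) to a sign vector gives $\sum_i|p_i-\pi_i|\le L\sqrt{C_0N}$. Hence the set $I=\{i:|p_i-\pi_i|\le\pi_\star/2\}$ has at least $N/2$ elements.

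*Step 1: a random population.* Draw $S_1,\dots,S_m$ independently from $\nu'$, and put $\zeta_{ji}=\xi_i(S_j)-\bar\xi_i$. Fix $f_1,\dots,f_m\in\mathcal F$ with $\mathbb E\sup_z\sum_j\sigma_jf_j(z)\ge w(m)/2$.

If $U$ is uniform on $[0,1]$ and $\sigma=\operatorname{sign}(1/2-U)$, then $\mathbb E[\mathbb I\{U\le p\}-p\mid\sigma]=\min(p,1-p)\,\sigma$. By Jensen's inequality,
$$\mathbb E\sup_z\sum_j\zeta_{ji}f_j(z)\ge\pi_\star w(m)/4\qquad(i\in I).$$
For $i\in I$, choose $x_i$ as a function of $(\zeta_{ji})_{j\le m}$ alone, attaining this supremum to within $\pi_\star w(m)/8$. For $i\notin I$, let $x_i$ be a fixed point $z_0$. Define
$$\mu_j(g)=\frac1{\sqrt N}\sum_{i\in I}\mathbb E\,\zeta_{ji}g(x_i),\qquad Q=\sum_{i=1}^N\frac{\lambda_i+1/N}2\operatorname{Law}(x_i).$$
The measure $Q$ is deterministic and finitely supported. By construction,
$$\sum_j\mu_j(f_j)\ge\pi_\star am/16.\tag{8}$$
In the other direction, symmetrization and contraction give, for any set $J$ and any deterministic bounded functions $h_j$,
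$$\Big|\sum_{j\in J}\mu_j(h_j)\Big|\le\frac{\sqrt N}{\pi_\star}\,\mathbb E\sup_z\sum_{j\in J}\sigma_jh_j(z).\tag{9}$$

*Step 2: a second moment bound.* We claim that, for every $j$ and every deterministic $g$,
$$\mathbb E\big(\mathbb G_{\mathbf x}(S_j)g-\mu_j(g)\big)^2\le CL^2\|g\|_{2,Q}^2.\tag{10}$$

For $i\in I$, let $e_i$ be the inclusion indicator of unit $i$, standardized under $\nu'$. Let $\Lambda$ be the correlation matrix of these variables. By (6), $\Lambda\preceq D:=CL^2N\operatorname{diag}(\lambda_i)_{i\in I}$. All entrywise powers of $\Lambda$ obey the same bound, since by the Schur product theorem
$$D-\Lambda^{\circ k}=(D-\Lambda)\circ\Lambda^{\circ(k-1)}\succeq0\qquad(k\ge1).$$

The variable $\chi_i=\zeta_{ji}g(x_i)$ is a function of $e_i(S_1),\dots,e_i(S_m)$. It therefore has an orthonormal expansion
$$\chi_i=\sum_{B\subset\{1,\dots,m\}}\hat\chi_i(B)\prod_{k\in B}e_i(S_k).$$
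As in the tensorization of maximal correlation (Witsenhausen, 1975), independence of the samples yields
$$\operatorname{Var}\sum_{i\in I}\chi_i=\sum_{B\ne\emptyset}\sum_{i,i'\in I}\hat\chi_i(B)\hat\chi_{i'}(B)\Lambda_{ii'}^{\#B}\le\sum_{i\in I}D_{ii}\,\mathbb E\chi_i^2\le CL^2N\|g\|_{2,Q}^2.$$
The rest of $\sqrt N\,\mathbb G_{\mathbf x}(S_j)g$ is $\sum_{i\in I}\bar\xi_ig(x_i)+\sum_{i\notin I}\xi_i(S_j)g(z_0)$. By (6), combined with Jensen's inequality for the first sum, each of these sums has second moment at most $2C_0L^2N\|g\|_{2,Q}^2$. This proves (10).

*Step 3: many large means.* In case (a), put $g_j=f_j$ and $\delta=1$. In case (b), put $g_j=f_j-h_j$, where $h_j$ is nearest to $f_j$ in a minimal $\delta$-net of $\mathcal F$ for $L_2(Q)$. In both cases $\|g_j\|_{2,Q}\le\delta$.

In case (b), grouping equal functions gives $\mathbb E\sup_z\sum_j\sigma_jh_j(z)\le\sqrt{\mathcal N(\delta)m}$. Then (9) and the hypothesis imply
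$$\sum_j\mu_j(h_j)\le\frac{3am}{\pi_\star C_1}\le\frac{\pi_\star am}{32}.$$
In both cases, (8) now gives $\sum_j\mu_j(g_j)\ge2bm$, where $b=\pi_\star a/64$. Let $J=\{j:\mu_j(g_j)\ge b\}$. By (9) and (5),
$$bm\le\sum_{j\in J}\mu_j(g_j)\le\frac{2\sqrt N}{\pi_\star}w(\#J)\le\frac{6am}{\pi_\star}\sqrt{\#J/m}.$$
Hence $\#J\ge\alpha m$.

*Step 4: back to the design.* Let $B_{\mathbf x}$ be the collection of samples at which $\|\mathbb G_{\mathbf x}\|_{\mathcal F}\ge b/2$ in case (a), and at which $\omega_{\mathbf x}(3\delta)\ge b/2$ in case (b).

Let $j\in J$. Since $b\ge\pi_\star C_1L\delta/(192\sqrt K)$, inequality (10) gives $\mathbb P(\mathbb G_{\mathbf x}(S_j)g_j<b/2)\le1/4$ when $C_1$ is large. Also $\mathbb E\|g_j\|_{\mathbf x}^2\le2\delta^2$, so $\mathbb P(\|g_j\|_{\mathbf x}>3\delta)\le1/4$. Thus $\mathbb P(S_j\in B_{\mathbf x})\ge1/2$.

The empirical law $\hat\nu$ of $S_1,\dots,S_m$ therefore satisfies $\mathbb E\hat\nu(B_{\mathbf x})\ge\alpha/2$. Because $\nu'$ has at most $M$ atoms,
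$$\mathbb E\sup_B|\hat\nu(B)-\nu'(B)|\le\frac12\sum_s\sqrt{\nu'(s)/m}\le\frac1{2\sqrt K}\le\frac\alpha4.$$
Some realization of $\mathbf x$ consequently has $\nu'(B_{\mathbf x})\ge\alpha/4$, and so $\nu(B_{\mathbf x})\ge\alpha/8$. As $b\ge\pi_\star r/(192\sqrt K)$, the proof is complete. $\square$

*Proof of Theorem 4.1.* Write $\Delta_N=\Delta_N(\widetilde R_N)$. On $\ell^\infty(\mathcal F)$, the norm is 1-Lipschitz and the modulus of continuity is 2-Lipschitz. So (3) gives, for every $\mathbf x$,
$$\widetilde R_N(\|\mathbb G_{\mathbf x}\|_{\mathcal F}\ge t)\le Ce^{-ct^2}+\Delta_N\qquad(t>0),\tag{11}$$
$$\widetilde R_N(\omega_{\mathbf x}(\delta)\ge t)\le(C\psi(\delta)+2\Delta_N)/t\qquad(0<t\le1).\tag{12}$$

Fix $f$, $z_+$ and $z_-$ with $f(z_+)>f(z_-)$. For a sign vector $y$, the quantity $(f(z_+)-f(z_-))\langle\xi,y\rangle/\sqrt N$ equals $\mathbb G_{\mathbf x}f-\mathbb G_{\mathbf x'}f$ for two populations in $\{z_+,z_-\}^N$. Its tail is thus controlled by (11).

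A general $y\in[-1,1]^N$ is the mean of a vector $Y$ of independent signs. At each sample, Chebyshev's inequality gives $|\langle\xi,Y-y\rangle|\le2\sqrt N/\pi_\star$ with probability at least $3/4$. It follows that
$$\widetilde R_N(|\langle\xi,y\rangle|>t\sqrt N)\le Ce^{-ct^2}+3\Delta_N\qquad(y\in[-1,1]^N).$$
Hence, for fixed $p\in(0,1)$ and large $N$, conditioning $\widetilde R_N$ on any collection of mass at least $p$ yields an $L_p$-bounded design, where $L_p=C\sqrt{\log(2/p)}$.

Suppose now that $\widetilde R_N(\mathcal S_N)\ge\eta$ and $\sqrt N\rho(M_N)\ge\eta$ along a subsequence, for some $\eta\in(0,1)$. After a further extraction, one of two cases occurs.

*Case 1: $M_N\le AN$ for a constant $A\ge1$.* Fix $\theta\in(0,1)$ and keep the $\lceil\theta N\rceil$ most probable members of $\mathcal S_N$, or all of them if there are fewer. Their mass is at least $p=\eta\theta/A$. For large $N$ we have $\sqrt N\rho(\lceil\theta N\rceil)\ge c/\sqrt\theta$, which exceeds $C_1L_p$ if $\theta$ is small. Proposition A.1(a), applied to the conditioned design, and (11) give
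$$c_1\eta\theta/A\le Ce^{-c/\theta}+\Delta_N.$$
This is false for small $\theta$ and large $N$.

*Case 2: $M_N\gg N$.* Condition on $\mathcal S_N$. For each small enough $\delta$, Proposition A.1(b) applies when $N$ is large. Together with (12), it gives
$$c_1^2\eta^2\le C\psi(3\delta)+2\Delta_N.$$
This is false for small $\delta$ and large $N$.

The first assertion follows. For the entropy bound, apply it to $\mathcal S_N=\{s:\widetilde R_N(s)\ge1/M_N\}$, and note that $H(\widetilde R_N)\ge(1-\widetilde R_N(\mathcal S_N))\log M_N$. $\square$

### A.2 Calibration and reduction to Gaussian averages

*Proof of Lemma 3.1.* We use the duality argument behind Kashin's representations (see Lyubarskii and Vershynin, 2010). The vectors $\eta_j=\mathbf 1_{S_j}-\boldsymbol\pi$ are centered, have norm at most $\sqrt N$, and lie in $W=\{u:\sum_iu_i=0\}$. By (1), (2) and Hölder's inequality, $\mathbb E|\langle\eta_1,u\rangle|\ge c|u|$ on $W$. Symmetrization and contraction give
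$$\mathbb E\sup_{|u|\le1}\Big(\mathbb E|\langle\eta_1,u\rangle|-\frac1M\sum_j|\langle\eta_j,u\rangle|\Big)\le2\sqrt{N/M}.$$
The average $\bar\eta$ of the $\eta_j$ satisfies $\mathbb E|\bar\eta|\le\sqrt{N/M}$. Put $\kappa=(N/M)^{1/4}$. With probability tending to one,
$$|\langle\bar\eta,u\rangle|\le\frac\kappa M\sum_j|\langle\eta_j,u\rangle|\quad\text{for all }u\in W.$$
The right-hand side is the support function of the compact convex set $\{M^{-1}\sum_ja_j\eta_j:|a_j|\le\kappa\}\subset W$. That set therefore contains $-\bar\eta$, as required. $\square$

From now on, $\gamma_1,\dots,\gamma_M\in\mathbb R^N$ are the rows of a standard Gaussian matrix, and $\gamma^1,\dots,\gamma^N\in\mathbb R^M$ are its columns. For a uniformly bounded family $T=(T_{\mathbf x})$ of subsets of $\mathbb R^N$, set
$$\|u\|_{T_{\mathbf x}}=\sup_{t\in T_{\mathbf x}}\frac{|\langle u,t\rangle|}{\sqrt N},\qquad\Gamma(T)=\mathbb E\sup_{\mathbf x}\frac1M\sum_j\|\gamma_j\|_{T_{\mathbf x}}.$$
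The functional $\Gamma$ is monotone, and subadditive under Minkowski sums. Write $f(\mathbf x)=(f(x_i))_{i\le N}$.

**Lemma A.3** *Let $M\gg N$. Suppose that for each $k$, each large $N$ and each $\mathbf x$, there is a map $\Pi_k:\mathcal F\to[-1,1]^N$ with at most $q_k$ values, where $q_k$ depends on neither $N$ nor $\mathbf x$. Put $T^k_{\mathbf x}=\{f(\mathbf x)-\Pi_kf:f\in\mathcal F\}$. If*
$$\lim_{k\to\infty}\limsup_{N\to\infty}\Gamma(T^k)=0,$$
*then $\Delta_N(R_N^{\rm list})\to0$ in probability. In particular $(M_N)$ is sufficient.*

*Proof.* Let $\widehat R_N$ be the empirical law of the list. As $\|R_N^{\rm list}-\widehat R_N\|_1\le2\kappa/(1-\kappa)$, it is enough to treat $\widehat R_N$.

Talagrand's comparison theorem (Vershynin, 2018, Corollary 8.6.3) states the following. If a random vector $Z$ satisfies $\mathbb Ee^{\langle u,Z\rangle}\le e^{\ell^2|u|^2}$ for all $u$, then the expected supremum of any bounded family of linear forms in $Z$ is at most an absolute multiple of $\ell$ times its standard Gaussian counterpart. By (1) and independence, this applies to the matrix with rows $\xi(S_j)$. Hence
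$$\Omega:=\sup_{\mathbf x}\frac1M\sum_j\|\xi(S_j)\|_{T^k_{\mathbf x}}\quad\text{satisfies}\quad\sup_{\mathbf x}\mathbb E_{R_N}\|\xi\|_{T^k_{\mathbf x}}\le\mathbb E\Omega\le C\Gamma(T^k).$$
At a cost of $\Omega+\mathbb E\Omega$, we may thus replace $\mathbb G_{\mathbf x}f$ by $\langle\xi,\Pi_kf\rangle/\sqrt N$ under both designs. The new process is a 1-Lipschitz image of a vector $(\langle\xi,y_r\rangle/\sqrt N)_{r\le q_k}$, taken with the supremum norm, where $y_r\in[-1,1]^N$.

The event that such a vector lies in a box is an intersection of $2q_k$ half-spaces for $\xi$. These events form a class of VC dimension at most $C_kN$. Let $D$ be the largest discrepancy between $\widehat R_N$ and $R_N$ on this class. Then $\mathbb ED\le C_k'\sqrt{N/M}$ (Vershynin, 2018, Theorem 8.3.23).

Cut $(-t,t]^{q_k}$ into $p$ boxes of side at most $\theta$. By (1), the mass outside these boxes under $R_N$ is at most $Cq_k/t^2$. Therefore
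$$\Delta_N(\widehat R_N)\le\Omega+\mathbb E\Omega+2\theta+2pD+Cq_k/t^2.$$
Take expectations. Let $N\to\infty$, then $\theta\to0$ and $t\to\infty$, and finally $k\to\infty$. $\square$

### A.3 Proof of Theorem 4.2

Necessity is contained in Theorem 4.1. Assume that $\sqrt N\rho(M)\to0$, so that $M\gg N$. Enlarge $v$ so that $v\ge1$ and $\mathcal N_\infty(2^{-l})\le2^{vl}$ for all $l\ge1$. Fix $k\ge1$, and put
$$l_1=\lfloor v^{-1}\log_2M\rfloor,\qquad l_2=\lceil\log_2M\rceil.$$
For large $N$ we have $k<l_1\le l_2$.

Take minimal $2^{-l}$-nets $\mathcal F_l\subset\mathcal F$ in supremum norm. Let $f^{(l_2)}$ be a point of $\mathcal F_{l_2}$ nearest to $f$. Assign to each point of $\mathcal F_l$ a nearest point of $\mathcal F_{l-1}$ as its parent, and write $f^{(l)}$ for the ancestor of $f^{(l_2)}$ at level $l$. A point of any net lies within $2^{1-l}$ of its ancestor at level $l$. We use $\Pi_kf=f^{(k)}(\mathbf x)$.

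Let $T^{a,b}_{\mathbf x}=\{(f^{(b)}-f^{(a)})(\mathbf x):f\in\mathcal F\}$. Bounding the contribution of $f-f^{(l_2)}$ by the Cauchy–Schwarz inequality, we get
$$\Gamma(T^k)\le\sqrt N/M+\Gamma(T^{l_1,l_2})+\Gamma(T^{k,l_1}).$$

For $\tau=((\epsilon_j,h_j))_{j\le M}\in(\{\pm1\}\times\mathcal F_b)^M$, denote the ancestors of $h_j$ by $h_j^{(l)}$, and define
$$g_j=\epsilon_j(h_j-h_j^{(a)}),\qquad\Phi_\tau(u)=\sup_z\sum_ju_jg_j(z)\quad(u\in\mathbb R^M).$$
The $x_i$ can be optimized separately once $\tau$ is fixed, so
$$\Gamma(T^{a,b})\le\frac1{M\sqrt N}\,\mathbb E\max_\tau\sum_{i=1}^N\Phi_\tau(\gamma^i).\tag{13}$$
The function $\Phi_\tau$ is $2^{1-a}\sqrt M$-Lipschitz, and $\mathbb E\Phi_\tau(\gamma^1)\le Cw(M)$ by Lemma A.1.

*Fine scales.* For $(a,b)=(l_1,l_2)$, there are at most $2^{(1+vl_2)M}$ choices of $\tau$. Hence
$$\Gamma(T^{l_1,l_2})\le C\sqrt N\rho(M)+C2^{-l_1}\sqrt{l_2}\longrightarrow0.$$

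*Coarse scales.* Now let $(a,b)=(k,l_1)$. Ordinary chaining would cost a term $\sqrt N\rho(M)$ at every level. We chain conditional expectations instead, so that this term appears only once.

For $k\le l\le l_1$, call $(\epsilon_j,h_j^{(l)})$ the *label* of $j$ at level $l$. Let $P_l$ be the orthogonal projection of $\mathbb R^M$ onto the vectors whose coordinates depend only on this label, and set $P_{k-1}=0$. The ranges of these projections increase with $l$. With $\gamma'$ a standard Gaussian vector, define
$$\Phi_{\tau,l}(u)=\mathbb E\,\Phi_\tau\big(P_lu+(\mathrm{Id}-P_l)\gamma'\big),\qquad D_{\tau,l}=\Phi_{\tau,l}-\Phi_{\tau,l-1}.$$
The vector $g(z)=(g_j(z))_j$ lies in the range of $P_{l_1}$. Therefore
$$\Phi_\tau=\mathbb E\Phi_\tau(\gamma')+\sum_{l=k}^{l_1}D_{\tau,l}.$$

We have $|(\mathrm{Id}-P_{l-1})g(z)|\le2^{2-l}\sqrt M$. For $l=k$ this is immediate. For $l>k$, compare $g(z)$ with the vector $(\epsilon_j(h_j^{(l-1)}-h_j^{(k)})(z))_j$, which lies in the range of $P_{l-1}$. Given $P_{l-1}\gamma^i$, the variable $D_{\tau,l}(\gamma^i)$ is thus a centered $2^{2-l}\sqrt M$-Lipschitz function of $(P_l-P_{l-1})\gamma^i$. It follows that $\sum_iD_{\tau,l}(\gamma^i)$ is centered and subgaussian with variance proxy $4^{2-l}MN$.

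It remains to count the distinct functions $D_{\tau,l}$. Suppose that $\tau$ and $\tau'$ have the same multiset of entries and the same sequence of labels at level $l$. Then $\Phi_{\tau'}=\Phi_\tau\circ O$ for a permutation matrix $O$ that preserves these labels. This matrix satisfies $OP_l=P_lO=P_l$, and likewise at level $l-1$. Since $O\gamma'$ has the law of $\gamma'$, we conclude that $D_{\tau',l}=D_{\tau,l}$.

As $\#\mathcal F_{l_1}\le M$, there are at most $\binom{3M-1}M\le8^M$ multisets. There are at most $2^{(1+vl)M}$ label sequences. Hence
$$\mathbb E\max_\tau\sum_iD_{\tau,l}(\gamma^i)\le C2^{-l}\sqrt l\,M\sqrt N.$$
Substituting in (13) gives
$$\Gamma(T^{k,l_1})\le C\sqrt N\rho(M)+C\sum_{l\ge k}2^{-l}\sqrt l.$$
Lemma A.3 concludes the proof. $\square$

### A.4 Proofs of Theorem 4.3 and Proposition 4.1

*Proof of Theorem 4.3.* Orthants form a VC class, so Assumption 2.2 holds and necessity follows from Theorem 4.1.

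For sufficiency, rank the units along each coordinate $e\le d$, breaking ties arbitrarily, and call the ranks $r_e(i)$. Each vector $f(\mathbf x)$ is the indicator of a set $\{i:r_e(i)\le m_e\text{ for all }e\}$, with integers $0\le m_e\le N$. Define $\Pi_lf$ by rounding every $m_e$ up to a multiple of $N2^{-l}$. Then $\Pi_lf=f(\mathbf x)$ as soon as $2^l\ge N$, and
$$|\Pi_lf-\Pi_{l-1}f|^2\le dN2^{1-l}.$$

Let $V^l_{\mathbf x}$ be the set of these increments, taken over all $(m_e)\in\{0,\dots,N\}^d$. It has at most $(2^l+1)^d$ elements. It depends on $\mathbf x$ only through the integers $\lceil2^lr_e(i)/N\rceil$, so there are at most $2^{dlN}$ such sets.

For a fixed one, $M^{-1}\sum_j\|\gamma_j\|_{V^l_{\mathbf x}}$ has mean at most $C2^{-l/2}\sqrt l$ and Lipschitz constant at most $C2^{-l/2}/\sqrt M$. Therefore
$$\Gamma(T^k)\le\sum_{l>k}\Gamma(V^l)\le C\big(1+\sqrt{N/M}\big)\sum_{l>k}2^{-l/2}\sqrt l,$$
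and Lemma A.3 applies. $\square$

*Proof of Proposition 4.1.* Choose an integer $t\ge4$ with $0.4(t-2)\ge a+1$. Let $(\mathcal X,\mathcal F)$ be the disjoint union of all finite set systems that shatter no $t$ points, with one copy of each isomorphism type. This is a VC class. Its dual is also a VC class (Assouad, 1983), so $\rho(M)\le C/\sqrt M$.

Consider any design with at most $N^a$ samples. For each of its samples $s$, take the larger of $s$ and its complement. Form a set $A_s$ by retaining each of its units independently with probability $N^{-0.4}$, independently over $s$. By Chernoff's bound, all the $A_s$ have at least $N^{0.6}/4$ elements with probability tending to one.

If a given set of $t$ units is shattered, its $\binom t2$ subsets of size $t-2$ are contained in sets $A_s$ with distinct indices $s$. The expected number of shattered sets of size $t$ is thus at most
$$N^t\big(N^{a-0.4(t-2)}\big)^{\binom t2}\le N^{t-\binom t2}\longrightarrow0.$$

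For large $N$, some realization of $(A_s)$ with all sets of the above size is therefore a component of $\mathcal X$. Take its $N$ points as the population. On $A_s$, the $\xi_i(s)$ have a common sign and absolute value at least $\pi_\star$. Hence $\|\mathbb G_{\mathbf x}(s)\|_{\mathcal F}\ge\pi_\star N^{0.1}/4$ at every possible sample. By (11), the designs are not faithful. $\square$

### A.5 Proof of Theorem 4.4

*Sufficiency.* Suppose first that every $T_{\mathbf x}$ consists of at most $q$ vectors of norm at most $\delta\sqrt N$. We claim that
$$\Gamma(T)\le\delta\Big(\sqrt N\min\{1,\sqrt{q/M}\}+\sqrt{2\log(2q)}\Big).\tag{14}$$
The bound $\Gamma(T)\le\delta\sqrt N$ follows from the Cauchy–Schwarz inequality, whatever $q$ is. For the other bound, group the rows according to their maximizing vector:
$$\sup_{\mathbf x}\frac1M\sum_j\|\gamma_j\|_{T_{\mathbf x}}\le\delta\max\frac1M\sum_{r=1}^q\Big|\sum_{j\in J_r}\pm\gamma_j\Big|.$$
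The maximum is over the $(2q)^M$ choices of signs and of a partition $(J_r)$ of the rows. Each variable in the maximum has mean at most $\sqrt{Nq/M}$ and is $M^{-1/2}$-Lipschitz. This proves (14).

Condition (4) implies $M\gg N$, because $\varphi\ge1$. Given $\mathbf x$, take minimal $2^{-l}$-nets for $\|\cdot\|_{\mathbf x}$ at the levels $k\le l\le k+N$. Define parents, the ancestors $f^{(l)}$ and the map $\Pi_k$ as in Section A.3. There are at most $\varphi(2^{-l})$ increments $f^{(l)}-f^{(l-1)}$, each of $\|\cdot\|_{\mathbf x}$-norm at most $2^{1-l}$. Summing (14) over the levels yields
$$\Gamma(T^k)\le2^{-N}\sqrt N+C\sqrt N\int_0^1\min\{1,\sqrt{\varphi/M}\}+C\int_0^{2^{-k}}\sqrt{\log(2\varphi)}.$$
Lemma A.3 applies.

*Necessity.* Let $q_l$ be the largest power of 2 not exceeding $\varphi(2^{-l})$. Let $\mathcal P_l$ be the partition of $[0,1)$ into $q_l$ equal half-open intervals; these partitions are nested. Take for $\mathcal X$ the set of functions
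$$z=\sum_{l\ge0}2^{-l-2}z_l,$$
where $z_l$ has values $\pm1$ and is constant on the cells of $\mathcal P_l$. Let $\mathcal F$ consist of the evaluations $z\mapsto z(t)$.

Evaluations at two points in the same cell of $\mathcal P_l$ differ by at most $2^{-l-1}$. Hence $\mathcal N_\infty(\varepsilon)\le q_l\le\varphi(\varepsilon)$ for $2^{-l-1}\le\varepsilon\le2^{-l}$, and Assumption 2.2 holds.

When $M$ is a power of 2, evaluate at the points $(j-1)/M$. On each cell, choose $z_l$ to be the sign of the sum of the corresponding $\sigma_j$. This gives
$$\rho(M)\ge c\sum_{l\ge0}2^{-l}\min\{1,\sqrt{q_l/M}\}\ge c\int_0^1\min\{1,\sqrt{\varphi/M}\}.$$
The bound extends to all $M$ because $w$ is nondecreasing. Theorem 4.1 now gives (4). $\square$

### A.6 Proofs of the corollaries

*Proof of Corollary 4.1.* Put $\eta_N=\psi(N^{-1/2})^{1/2}$, which tends to 0. Let $\varepsilon_N=\eta_N/\sqrt N$ and $M_N=N^2\mathcal N(\varepsilon_N)$. For large $N$,
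$$\log\mathcal N(\varepsilon_N)\le\psi(\varepsilon_N)^2/\varepsilon_N^2\le N\eta_N^2,$$
so $\log M_N=o(N)$. With $\varphi=\mathcal N$, the left-hand side of (4) is at most $\eta_N+N^{-1/2}$. Theorem 4.4 applies, and the last assertion follows from $H(R_N)\ge\pi_\star^2N$. $\square$

*Proof of Corollary 4.2.* Except when $(d,\beta)=(2,1)$, sufficiency follows from Theorem 4.4 with $v=d/\beta$. Necessity follows from Theorem 4.1 and the lower bounds on $\rho$ given below.

*Case $d<2\beta$.* The general bound $\rho(M)\ge c/\sqrt M$ is enough.

*Case $d>2\beta$.* Take $M$ points at mutual distances at least $h=cM^{-1/d}\le1$. Any assignment of the values $\pm h^\beta/2$ to these points extends to an element of $\mathcal X$, by McShane's extension theorem and truncation. Thus $\rho(M)\ge cM^{-\beta/d}$.

*Case $(d,\beta)=(1,1/2)$.* By monotonicity of $w$, we may take $M=2^r$ with $r\ge2$. Evaluate at the points $j/M$. For $0\le l\le r-2$, place a tent function of height $2^{-l/2}$ on each dyadic interval of length $2^{-l}$. A fixed multiple of any signed sum of these tents belongs to $\mathcal X$, because such sums are uniformly bounded and
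$$\sum_l\min\{2^{-l/2},2^{l/2}h\}\le C\sqrt h.$$
Each tent $\phi$ of level $l$ satisfies $\mathbb E|\sum_j\sigma_j\phi(j/M)|\ge c2^{-l}\sqrt M$. Choosing the best sign for each tent and summing gives $\rho(M)\ge c\log M/\sqrt M$.

*Case $(d,\beta)=(2,1)$.* Let $(Y_j,Y_j')$, $j\le M$, be independent pairs of points of the square, where $Y_j$ and $Y_j'$ have the same law. By Kantorovich duality, the Wasserstein distance between the two empirical measures is
$$W_1=\sup_{z\in\mathcal X}\frac1M\sum_j\big(z(Y_j)-z(Y_j')\big).$$
For $M\ge2$, one always has $\mathbb EW_1\le C\sqrt{\log M/M}$ (Bobkov and Ledoux, 2021, Theorem 3). When all the points are independent and uniform, $\mathbb EW_1\ge c\sqrt{\log M/M}$ (Ajtai et al., 1984).

In the uniform case, symmetrization gives $\mathbb EW_1\le2\rho(M)$. Conversely, given points $t_1,\dots,t_M$ and a fixed point $t_0$, let $(Y_j,Y_j')$ be $(t_j,t_0)$ if $\sigma_j=1$ and $(t_0,t_j)$ otherwise. Then
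$$\mathbb E\sup_z\frac1M\sum_j\sigma_jz(t_j)\le\mathbb EW_1+M^{-1/2}.$$
So $\rho(M)$ is of order $\sqrt{\log M/M}$, and Theorem 4.2 gives the threshold $N\log N$.

Finally, the entropy lower bound is Theorem 4.1 with $M_N=\lceil N^{\max\{1,d/(2\beta)\}}\rceil$. It is attained because this sequence, multiplied by $\lceil\log^3N\rceil$, is sufficient. $\square$

## References

M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4:259–264, 1984.

P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3):233–282, 1983.

Y.G. Berger. Rate of convergence to normal distribution for the Horvitz–Thompson estimator. *Journal of Statistical Planning and Inference*, 67:209–226, 1998.

P. Bertail, E. Chautru, and S. Clémençon. Empirical processes in survey sampling with (conditional) Poisson designs. *Scandinavian Journal of Statistics*, 44:97–111, 2017. Preprint title: *Empirical processes in survey sampling*.

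P.J. Bickel, G. Kur, and B. Nadler. Projection pursuit in high dimensions. *Proceedings of the National Academy of Sciences*, 115:9151–9156, 2018.

S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *The Annals of Applied Probability*, 31, 2021. Theorem numbering as in arXiv:1909.06193.

H. Boistard, H.P. Lopuhaä, and A. Ruiz-Gazen. Functional central limit theorems for single-stage sampling designs. *The Annals of Statistics*, 45:1728–1758, 2017.

H. Cardot, C. Goga, and P. Lardin. Variance estimation and asymptotic confidence bands for the mean estimator of sampled functional data with high entropy unequal probability sampling designs. *Scandinavian Journal of Statistics*, 41:516–534, 2014.

J. Chen. Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168, 2026.

J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *The Annals of Mathematical Statistics*, 35:1491–1523, 1964.

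Q. Han. Corrections to "Complex sampling designs: uniform limit theorems and applications". arXiv:2612.17738, 2026.

Q. Han and J.A. Wellner. Complex sampling designs: uniform limit theorems and applications. *The Annals of Statistics*, 49:459–485, 2021.

K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *The Annals of Statistics*, 11:286–295, 1983.

Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56:3491–3501, 2010.

W.G. Madow. On the theory of systematic sampling, II. *The Annals of Mathematical Statistics*, 20:333–354, 1949.

B. Maurey. *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*. Astérisque 11, 1974.

R. Meka and D. Zuckerman. Pseudorandom generators for polynomial threshold functions. *SIAM Journal on Computing*, 42:1275–1301, 2013.

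E.M. Nikishin. Resonance theorems and superlinear operators. *Russian Mathematical Surveys*, 25(6):125–187, 1970.

L. Pasquazzi. Functional central limit theorems for conditional Poisson sampling. arXiv:1905.01021, 2019.

G. Pisier. Some applications of the metric entropy condition to harmonic analysis. In *Lecture Notes in Mathematics* 995, pages 123–154. Springer, 1983.

A.W. van der Vaart and J.A. Wellner. *Weak convergence and empirical processes*. Springer, 1996.

R. Vershynin. *High-dimensional probability*. Cambridge University Press, 2018.

H.S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28:100–113, 1975.
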